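# Finding Vtrees for Variable Shift SDDs: Polynomially Optimal Compilation at Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Variable Shift SDD (VS-SDD) can be exponentially smaller than a Sentential Decision Diagram (SDD), but only on a vtree whose isomorphic subtrees line up with the repetitions in the function. We show that such a vtree can be found whenever one of bounded width exists. Fix $k$, let $f$ be a Boolean function that depends on all its variables, and let $s$ be the least size of a VS-SDD of width at most $k$ for $f$, over all vtrees. Given an SDD of width at most $k$ for $f$, a deterministic polytime algorithm returns a VS-SDD of bounded width and size $O(s^{8k+6})$. With randomization, the input may be any SDD for $f$. The hidden constant and the exponent of the running time depend on $k$. The key tool is a submodular function on sets of variables that is bounded exactly when the number of subfunctions is bounded.

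**Keywords:** Boolean function, Sentential decision diagram, Vtree search, Grammar-based compression

## 1 Introduction

Decision diagrams are succinct because they store a repeated subfunction once. The Ordered Binary Decision Diagram (OBDD) [5] does so along a variable order. The SDD [10] does so along a binary tree on the variables, called a vtree.

Nakamura, Denzumi and Nishino [18] introduced the VS-SDD, which also merges subfunctions on different variables when they sit on isomorphic subtrees of the vtree. It keeps the polytime Apply operation, and it represents some functions of $n$ variables in size $O(\log n)$.

This gain depends entirely on the vtree. For example, let $n$ be a power of two. The function $x_1\wedge\dots\wedge x_n$ has size $O(\log n)$ on a balanced vtree and size $\Omega(n)$ on a right-linear one. An SDD minimizer has little reason to prefer either, since both give constant width and linear SDD size. The exponential separation in [18] uses a vtree designed by hand. The experiments there use vtrees tuned for SDDs and reduce the size by at most about 41%.

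This paper asks whether the right vtree can be computed from the function alone. The repetitions may be hidden by the variable names and by the given representation, and an algorithm must choose them consistently at every scale. Our main results are as follows, for fixed $k$ and functions that depend on all their variables.

- From an SDD of width at most $k$, we compute in polytime a VS-SDD whose size is polynomial in that of the smallest VS-SDD of width at most $k$ (Theorem 4). If the latter has size polylogarithmic in $n$, or size $n^{o(1)}$, then so does the output.
- A randomized algorithm achieves the same bound from an SDD of any width (Corollary 5).
- Every such function has a symmetric submodular function $\kappa$ with $\kappa+1\le r\le 2^{2^\kappa}$, where $r$ is the rank of its communication matrix over $\mathbb F_2$ (Theorem 6).

The size guarantee is polynomial in the optimum. It improves on the linear bound only for highly compressible functions, and it does not compare with VS-SDDs of unbounded width.

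Sect. 2 discusses earlier work and Sect. 3 fixes notation. Sect. 4 states the main theorem. Sect. 5 introduces $\kappa$, and Sect. 6 develops the decompositions that it supports. Sect. 7 gives the algorithm and Sect. 8 concludes. The longer proofs are in the appendices.

## 2 Related Works

Vtrees for SDDs are usually found by local search [8], which carries no size guarantee. Bova and Szeider [3] showed that bounded SDD width is equivalent to bounded circuit treewidth and gives SDDs of linear size. The class includes constant-width OBDDs and CNFs of bounded treewidth. Tree decision diagrams [6] and minimal tree tensor networks [11] provide minimization on a fixed vtree. We know of no earlier vtree search with a guarantee relative to the smallest VS-SDD.

The closest results concern grammar-based compression. The smallest grammar has logarithmic approximations for strings [7, 20] and for trees of bounded rank [14]. There the input displays its own structure. Maneth and Peternek [17] give a grammar compressor for graphs and evaluate it experimentally. A Boolean function has no given order or adjacency, and it may have exponentially many cuts of low rank.

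Several of our tools have precedents. Covering each scale by a few marked positions follows string attractors [15], and cutting a copy out of a balanced grammar follows Rytter [20]. Rebuilding over well-linked sets without increasing the width is taken from Korhonen [16], as is the pattern of Lemma 7. Our function $\kappa$ is the cut-rank [19] of the matrix of Rayleigh differences [4]. Bundles resemble the anemones of matroid theory [1]. Lemma 8 is an automaton argument in the style of Courcelle [9]. A commutativity phenomenon related to Lemma 9 appears in [2], and the few variables selected in its proof play the role of the split pairs of [13].

## 3 Preliminaries

Throughout, $f$ is a Boolean function on a set $X$ of $n\ge2$ variables, and it essentially depends on all of them. We identify an assignment with its set of true variables and write $\bar A=X\setminus A$. A set $P$ *splits* $Q$ if $Q$ meets both $P$ and $\bar P$.

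A *subfunction on* $D$ is a function $A\mapsto f(A\cup Y)$ on the subsets of $D$, where $Y\subseteq\bar D$. Let $r(D)$ be the dimension of their span over $\mathbb F_2$. We also regard $f$ as a multilinear polynomial over $\mathbb F_2$. Then $r(D)$ is the least number of terms in an expression $f=\sum_a u_av_a$ with $u_a$ on $D$ and $v_a$ on $\bar D$.

The integer $k\ge1$ is fixed. Constants in $O(\cdot)$ and exponents of running times may depend on it.

## 4 Variable Shift SDDs and Their Vtrees

A *vtree* is an ordered full binary tree with leaf set $X$. We identify each of its nodes with the set of variables below it. An SDD node is a constant, a literal, or a decomposition $\bigvee_i(p_i\wedge s_i)$ that respects a vtree node. The primes $p_i$ respect nodes of its left subtree and form a partition. The subs $s_i$ respect nodes of its right subtree. SDDs on a common vtree support conditioning and equivalence checking in polytime [10, 18].

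A VS-SDD stores vtree positions as differences, so that one *structure* can stand for several SDD nodes. By the identical vtree rule of [18], these nodes respect isomorphic subtrees. A structure therefore determines the shape of its subtree and a function of the leaf positions. The size is the number of stored prime-sub pairs.

**Definition 1.** An SDD node other than a constant is *visible* at a vtree node $N$ if it respects $N$ or a descendant, and it is either the root or a child of a node that respects a proper ancestor of $N$. The *width* is the largest number of nodes visible at one vtree node. The width of a VS-SDD is that of the SDD it stands for.

For a normalized SDD, the width simply counts the non-constant nodes per vtree node.

**Definition 2.** Two vtree nodes have the same *kind* if their subtrees have the same shape and the left-to-right bijection of their leaves identifies their sets of subfunctions.

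**Lemma 3.**

(a) Suppose $f$ has a VS-SDD of size $s$ and width at most $k$. Then its vtree has $O(s^{2k})$ kinds, all its nodes have $r\le k+1$, and $\log_2 n\le2s$.

(b) Suppose a vtree has $g'$ kinds and all its nodes have $r=O(1)$. Then the canonical normalized VS-SDD on it has size $O(g')$ and width $O(1)$. It can be computed in polytime from any SDD for $f$.

*Proof.* (a) The disjunctions of an SDD are disjoint, so they are sums. Every subfunction on $N$ is thus a linear combination of $1$ and the nodes visible at $N$. This gives $r(N)\le k+1$. At least one node is visible, because $f$ depends on the variables of $N$.

Consider a root-to-leaf path in the vtree. Each subtree hanging off it is entered by a pointer from a structure on the path. The path nodes have different shapes, so these are different stored pointers. Hence the depth is at most $2s$.

For a non-root $N$, describe a visible node by a pointer to it and the distance from that pointer's source down to $N$. There are $O(s^2)$ descriptions. Each determines the shape of $N$ and a function of its leaf positions. At most $k$ descriptions and $O(1)$ further bits determine the kind.

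(b) Call two subsets of $N$ equivalent if all subfunctions on $N$ agree on them. There are $O(1)$ classes, and the classes at the two children determine the class at $N$. Representatives and tables can be computed bottom-up by conditioning and equivalence checks. By induction from the root, every node of the compressed normalized SDD is a union of classes. Equal functions of leaf positions on equal shapes have the same canonical structure [18]. So each kind contributes $O(1)$ structures, each of size $O(1)$. ∎

It remains to find a vtree with few kinds.

**Theorem 4.** Let $g$ be the least number of kinds of a vtree all of whose nodes have $r\le k+1$. Given an SDD of width at most $k$ for $f$, one can compute in deterministic polytime a VS-SDD for $f$ of width $O(1)$ and size $O(g^4\log^6n)$. In particular, its size is $O(s^{8k+6})$, where $s$ is the least size of a VS-SDD of width at most $k$ for $f$.

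**Corollary 5.** Suppose $f$ has a VS-SDD of width at most $k$ and size $s$. Given any SDD for $f$, a randomized polytime algorithm finds, with probability at least $1/2$, a VS-SDD for $f$ of width $O(1)$ and size $O(s^{8k+6})$.

The second bound of Theorem 4 follows from the first by Lemma 3(a). Corollary 5 is proved in Appendix A. From now on an SDD of width at most $k$ is given, and we put $K=4k$.

## 5 A Connectivity Function for Boolean Functions

### 5.1 Definition of the function

Combining pieces of different vtrees can multiply their ranks, and repeated combination would make the width unbounded. We control this with a submodular measure.

For distinct $x,y\in X$, let
$$H_{xy}=f\cdot\partial_x\partial_yf-\partial_xf\cdot\partial_yf .$$
Let $\kappa(A)$ be the rank of $H[A,\bar A]$ over the field of rational functions. As the cut-rank of a symmetric matrix, $\kappa$ is symmetric and submodular, with $\kappa(\emptyset)=0$ and $\kappa(\{x\})\le1$. In particular, $A\cup B$, $A\cap B$ and $A\setminus B$ all have value at most $\kappa(A)+\kappa(B)$.

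**Theorem 6.** For every $A\subseteq X$, we have $\kappa(A)+1\le r(A)\le2^{2^{\kappa(A)}}$. This needs no assumption on the width.

The proof is in Appendix A. For disjoint $A,Y$, write $\kappa(A\mid Y)=\kappa(A\cup Y)-\kappa(Y)$. We use three rules.

1. If $Y\subseteq Y'$, then $\kappa(A\mid Y')\le\kappa(A\mid Y)$. This is submodularity.
2. If $A,Y,Y'$ are pairwise disjoint, then $\kappa(A\mid Y)+\kappa(A\mid Y')\ge0$. This follows from Rule 1 and $\kappa(A\mid Y)=-\kappa(A\mid\bar Y\setminus A)$.
3. If Rule 1 is an equality for $A$, it is an equality for every $A'\subseteq A$. Indeed, $\kappa(A\mid Y)=\kappa(A'\mid Y)+\kappa(A\setminus A'\mid Y\cup A')$, and Rule 1 applies to both terms.

We say that $Y$ *absorbs* $A$ if they are disjoint and $\kappa(A\mid Y)\le0$. Every superset of $Y$ disjoint from $A$ then absorbs $A$. Also, $Y$ absorbs any disjoint union of sets that it absorbs. A nonempty set is *well-linked* if in each of its bipartitions one side absorbs the other.

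**Lemma 7.**

(a) Every well-linked set has $\kappa\le3k$.

(b) Let $D$ be a nonempty disjoint union of well-linked sets. If $D$ is not well-linked, it has a bipartition into unions of these sets with both sides of value less than $\kappa(D)$.

*Proof.* (a) Suppose $\kappa(U)>3k$, and let $C$ index a column basis of $H[U,\bar U]$. Some node $N$ of the input vtree contains between one third and two thirds of $C$, and $\kappa(N)\le k$. Then
$$\kappa(U\cap N)=\operatorname{rank}H[U\cap N,(U\setminus N)\cup C]\le k+|C\cap N|<\kappa(U).$$
Likewise $\kappa(U\setminus N)<\kappa(U)$, so $U$ is not well-linked.

(b) Take a bipartition $(D_1,D_2)$ with both values less than $\kappa(D)$. Suppose it splits a given set $U$, and say $U\cap D_1$ absorbs $U\cap D_2$. Then both $D_1$ and $\bar D_2$ absorb $U\cap D_2$. Moving this set to $D_1$ increases neither value. Repeat for each $U$. ∎

Starting from singletons, (b) partitions any $D$ into at most $2^{\kappa(D)}$ well-linked sets of value at most $\kappa(D)$.

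### 5.2 Definable predicates and twins

A predicate on a fixed number of subsets of $X$ is *definable* if it is built by connectives and set quantifiers from statements $f(P)=1$, $P=\emptyset$ and $\kappa(P)\le c$. Here $c$ is a constant and $P$ is a Boolean combination of set variables. A function with a fixed finite range is definable if each of its level sets is. A *restriction to* $D$ is obtained by fixing all arguments outside $D$.

**Lemma 8.** Let $\Phi$ be a fixed definable predicate or function.

(a) If $\kappa(D)=O(1)$, the restrictions of $\Phi$ to $D$ belong to a list of $O(1)$ functions. This list depends only on the set of subfunctions of $f$ on $D$.

(b) One can evaluate $\Phi$ in polytime. With some arguments fixed, one can list with polynomial delay the choices of the others that give a prescribed value.

Let $\Phi$ have one argument. Two subsets of $Z$ are in the same *class* if every restriction to $Z$ agrees on them. Let $Z,Z'$ be disjoint and nonempty. Numberings of their classes by the same set of numbers are *matched* if:

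- the two empty sets have the same number;
- $Z$ and $Z'$ have the same number;
- exchanging the numbers on $Z$ and $Z'$ never changes $\Phi$.

If matched numberings exist, $Z$ and $Z'$ are *$\Phi$-twins*. On three disjoint sets, two numberings matched with a third are matched with each other, by composing three exchanges. So twinship is an equivalence relation on any disjoint family.

The word *twins* alone refers to
$$F_0(P)=\bigl(f(P),\ \min\{\kappa(P),2K+1\}\bigr).$$
For sets with $\kappa\le K$, twinship is definable, since we can quantify over representatives of their $O(1)$ classes.

**Lemma 9.** Let $\Phi$ be a fixed definable function. If all unions of a family of disjoint nonempty sets have $\kappa=O(1)$, then the family divides into $O(1)$ families of $\Phi$-twins.

Both lemmas are proved in Appendix A.

## 6 Properties of Rigid Sets

In a graph, a small separator meets only a few disjoint connected sets. We need an analogue for $\kappa$. The obstacle is that many interchangeable pieces may cross a cut at no cost, so we describe those first.

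### 6.1 Bundles

A *cluster* is a family of at least $20K$ disjoint twins all of whose unions have $\kappa\le K$. A *base* is a union of $K$ members. The value of a union of $j$ members depends only on $j$, and it is concave in $j$. Since it never exceeds $K$, a base absorbs every other member.

A set is *remote* from the cluster if it is disjoint from at least $3K$ members. For a remote $A$ and a base $B$ disjoint from it, put $e(A)=\kappa(A\mid B)$. We say that $A$ *hangs* on the cluster if $e(A)=0$. An *atom* is a minimal nonempty hanging set.

**Lemma 10.**

(a) The value $e(A)$ is independent of $B$, and $0\le e(A)\le\kappa(A)$. Every member hangs.

(b) Suppose $A$ hangs, $Y\subseteq\bar A$ contains a base, and $A\cup Y$ is disjoint from a base. Then $\kappa(A'\mid Y)=e(A')$ for all $A'\subseteq A$.

(c) If $A$ hangs and $A\cup E$ is remote, then $e(E)=e(E\cap A)+e(E\setminus A)$. Hence the atoms in a remote set are disjoint, and its hanging subsets are exactly their unions.

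(d) If $A$ hangs and $D\supseteq A$ is remote, then $\kappa(A)\le\min\{K,\kappa(D)\}$ and $\kappa(D\setminus A)\le\kappa(D)$.

*Proof.* (a) Given two bases $B,B'$ disjoint from $A$, choose a third disjoint from $A\cup B\cup B'$. By Rules 1 and 2, adding the members of $B'$ one at a time changes neither $\kappa(B)$ nor $\kappa(A\cup B)$. Thus $\kappa(A\mid B)=\kappa(A\mid B\cup B')$, which is symmetric in $B,B'$. Rule 2 for two disjoint bases gives $e\ge0$, and Rule 1 gives $e\le\kappa$.

(b) Rules 1 and 2 give $\kappa(A\mid Y)=0$. Now use Rule 3.

(c) Apply (b) with $Y=B\cup(E\setminus A)$, for a base $B$ disjoint from $A\cup E$. It follows that the hanging subsets of a remote set are closed under intersection, difference and union.

(d) For disjoint sets with remote union, Rule 1 gives
$$e(A\cup E)\le e(A)+\kappa(E\mid A).\tag{1}$$
So $0\le e(D)\le\kappa(D)-\kappa(A)$. Take disjoint bases $B,B'$ outside $D$. Since $B'$ absorbs $B$, Rule 2 gives $\kappa(A)\le\kappa(A\cup B)=\kappa(B)\le K$. Finally, $\bar D\supseteq B$ absorbs $A$. ∎

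A *bundle* is a cluster whose members are atoms. Any $20K$ or more members of a bundle form a bundle with the same function $e$.

**Lemma 11.**

(a) A set $P$ with $\kappa(P)\le K$ splits at most $5K$ members of a bundle. Moreover, it splits at most $2K$ sets in any disjoint family of members of possibly different bundles.

(b) If $Y$ contains a base of a bundle and $Z$ is a member outside that base, then $\kappa(Z\setminus Y\mid Y)\le-e(Z\cap Y)$. The union of a bundle is well-linked.

(c) Let $A$ be an atom of one bundle, and let $A'$ hang on a second. If all members of both bundles are disjoint from $A\cup A'$, then $A'$ does not split $A$.

(d) Add further twins to a bundle, keeping all sets disjoint. If the new sets form a bundle, or are atoms of the old one, the result is a bundle.

*Proof.* (a) Set aside $3K$ members and let $W$ be the union of the rest. By Lemma 10(c), the number of split members in $W$ is at most $e(P\cap W)\le\kappa(P\cap W)\le2K$.

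So every bundle has a base inside $P$ or outside $P$. Let $Z$ be a split member whose bundle has a base outside $P$. For any $Y\subseteq P\setminus Z$, enlarge $Y$ by a second base, disjoint from the first and from $Z$. Lemma 10(b) gives $\kappa(P\cap Z\mid Y)\ge e(P\cap Z)\ge1$. Removing disjoint sets of this sort from $P$ lowers $\kappa$ each time, so there are at most $K$ of them. The same argument applies to $\bar P$.

(b) Rule 1 bounds the left side by $\kappa(Z\setminus Y\mid B\cup(Z\cap Y))=-e(Z\cap Y)$. Now bipartition the union of the bundle. A side with $\kappa\ge K$ absorbs the other. Otherwise, by (a), one side contains a base, and it absorbs the rest member by member.

(c) Two disjoint bases of the first bundle split at most $10K$ members of the second. So one of them, $B$, is disjoint from at least $5K$ members of the second. Choose a base $B'$ of the second symmetrically, and put $Y=B\cup B'$. Lemma 10(b) applies to both bundles and gives
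$$\kappa(Y\cup A)=\kappa(Y\cup A')=\kappa(Y),$$
$$\kappa(Y\cup A\cup A')=\kappa(Y\cup(A\setminus A'))\ge\kappa(Y).$$
By submodularity, $\kappa(A\cap A'\mid Y)\le0$. Thus $A\cap A'$ hangs on the first bundle, so it is empty or equals $A$.

(d) All unions have $\kappa\le2K$, so their value depends only on the number of members. It does not increase beyond $K$ members, hence it is at most $K$. Each set remains an atom, because $e$ can be computed with any base disjoint from it. ∎

**Lemma 12.** For each constant $t'\ge20K$ there is a constant $m$ with the following property. If $\kappa(P)\le K$ and $P$ absorbs $m$ disjoint nonempty sets, then some bundle has $t'$ members, contained in different ones of these sets.

*Proof.* In each set choose a minimal nonempty $Z_i$ absorbed by $P$. At most $K$ have $\kappa(Z_i\mid P)<0$, and we discard them. Every union $Z_I$ satisfies $\kappa(P\cup Z_I)\le K$, so $\kappa(Z_I)\le2K$. Lemma 9 gives $2t'$ twins.

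Keep half of them. For any index set $I$ in that half, choose $J$ of equal size in the other half. By Rule 2,
$$2\kappa(Z_I)=\kappa(Z_I)+\kappa(Z_J)\le\kappa(P\cup Z_I)+\kappa(P\cup Z_J)\le2K .$$
So we have a cluster. For $A\subseteq Z_i$, Lemma 10(b) and Rule 3 give $e(A)=\kappa(A\mid P\cup B)=\kappa(A\mid P)$. Minimality makes $Z_i$ an atom. ∎

### 6.2 Divisions and hierarchies

Let $q$ bound the number of restrictions of the predicate "$\kappa(A\cup B)\le\kappa(B)\le K$" to any set with $\kappa\le K$. Put $t=6K(q+5)$. A bundle is *big* if it has at least $t$ members.

**Definition 13.** A nonempty set $Q$ is *rigid* if $\kappa(Q)\le K$ and no nonempty proper subset of $Q$ hangs on a big bundle whose members are all disjoint from $Q$.

A *division* of $D$ is a partition into *parts* of two sorts. A *single block* is a rigid well-linked set. A *group* is the union of a big bundle of rigid sets, which are its *blocks*.

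Rigidity is definable. Both $X$ and all singletons are rigid, and every part is well-linked. By Lemmas 10(d) and 11(c), an atom of a big bundle is rigid if it is disjoint from all the members.

**Lemma 14.** For each constant $\lambda$ there is a constant $\beta(\lambda)$ with the following property. Given any division of a set $D$ with $\kappa(D)\le\lambda$, one can compute in polytime a division with at most $\beta(\lambda)$ parts. Each new block is an old block or a union of old parts.

*Proof.* We first show that hanging sets respect the old division. Let $\mathcal Z$ be a big bundle outside $D$.

*Claim.* If an atom $A\subseteq D$ of $\mathcal Z$ splits a part $U$, then $U$ is a group whose blocks are all atoms of $\mathcal Z$.

One of $U\cap A$ and $U\setminus A$ absorbs the other. By (1) and Lemma 10(c), the absorbed set hangs. So $U$ properly contains an atom $A'$, and $U$ must be a group.

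If $A'$ is disjoint from $20K$ blocks of $U$, Lemma 11(c) shows that it equals any block it meets. Otherwise it contains a base of the group. Take a block $Z\not\subseteq A'$, and write $e_U$ for the function $e$ of the group. Then (1) and Lemma 11(b) give
$$0\le e(A'\cup Z)\le-e_U(Z\cap A').$$
Hence $Z\cap A'=\emptyset$ and $Z$ hangs on $\mathcal Z$. In either case one block hangs on $\mathcal Z$. Its twins hang as well, and they are atoms because they are rigid. This proves the claim.

We now use induction on $\kappa(D)$. If $D$ is not well-linked, apply Lemma 7(b). Otherwise put $D_0=D$. While a nonempty subset of $D_i$ hangs on a big bundle $\mathcal Z_i$ outside $D_i$, remove the largest subset $S_i$ hanging on $\mathcal Z_i$ to obtain $D_{i+1}$. By the claim and Lemma 10(d), each $S_i$ and $D_i$ is a union of parts with value at most $\kappa(D)$.

There are at most $q$ rounds. To see this, let $j<i\le q$. The set $S_j$ splits at most $5K$ members of $\mathcal Z_i$. It contains no base of $\mathcal Z_i$, since it would then absorb $S_i$, contradicting its maximality by (1). By the choice of $t$, the bundle $\mathcal Z_i$ has a base $B_i$ outside $D$. This base absorbs $S_i$, while $B_j$ does not. So different rounds give different restrictions to $D$ of the predicate defining $q$.

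By Lemma 9, the atoms of each $S_i$ form $O(1)$ families of twins. A family with at least $t$ atoms is a cluster. It is also a bundle: apply Lemma 10(b) to the union of one of its bases and a base of $\mathcal Z_i$, which shows that the two functions $e$ agree inside each atom. We make these families groups. They include every old group whose blocks are atoms.

What remains is $O(1)$ atoms and the final $D_i$, if nonempty. Each is rigid, is a union of old parts, and has value at most $\kappa(D)$. Those that are well-linked become single blocks. To the others we apply Lemma 7(b) and induction. All searches take polytime by Lemma 8(b). ∎

A *hierarchy* for a singleton is one node. A hierarchy for a larger rigid set consists of a division with at most $b$ parts and at least two blocks, together with hierarchies for the blocks. The constant $b\ge2\beta(3K)$ is fixed in Sect. 7.1, in terms of $k$ and $\beta$ alone.

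**Lemma 15.** Let a rigid set $Q$ have a division with $m$ parts whose blocks have hierarchies of height at most $h$. In polytime, adding $O(m)$ nodes gives a hierarchy for $Q$ of height $h+O(\log 2m)$.

*Proof.* The case $m=1$ is immediate. Otherwise build a binary tree on the parts. From a well-linked union, separate one part. Divide any other union by Lemma 7(b). All resulting sets have $\kappa\le2K$.

This tree gives a bipartition of $Q$ with at most $2m/3$ parts and $\kappa\le3K$ on each side. Apply Lemma 14 to both sides, and recurse on the new blocks that are unions of parts. These unions form a laminar family, so there are at most $2m$ of them. ∎

Starting from singletons, we fix a hierarchy $\Pi_0$ for $X$ of height $O(\log n)$.

Call a group *mixed* by $P$ if it has a block inside $P$ and a block outside $P$. For $\kappa(P)\le K$, we use the following fact repeatedly.

> (∗) A well-linked set split by $P$ has a nonempty proper subset absorbed by $P$ or by $\bar P$. A mixed group has a block absorbed by $P$ or by $\bar P$.

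The second statement holds because one side contains a base.

**Lemma 16.**

(a) In any hierarchy, a set $P$ with $\kappa(P)\le K$ splits $O(1)$ pairwise disjoint nodes and mixes $O(1)$ groups.

(b) There are polynomially many rigid sets, and they can be listed in polytime.

*Proof.* (a) Suppose many disjoint blocks, from different parts, contain nonempty sets absorbed by the same side. Lemma 12 gives a bundle with members in $t+b$ of these blocks. Let $Q$ be minimal among their parents. At most $b$ of the chosen blocks are children of $Q$, and the others are disjoint from $Q$. A member inside $Q$ then hangs on $t$ members outside, contradicting rigidity.

By (∗), this bounds the disjoint split single blocks. It also bounds the mixed groups: their absorbed blocks are unsplit and have split parents, so they are disjoint. Lemma 11(a) bounds the disjoint split blocks of groups.

(b) Let $P$ be rigid and not a node of $\Pi_0$. Each mixed group has fewer than $t$ blocks outside $P$. So $P$ is determined by:

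- its $O(1)$ minimal split nodes;
- its $O(1)$ mixed groups and their outside blocks;
- one bit for each of the $O(\log n)$ other parts of split nodes.

Listing follows from Lemma 8(b). ∎

A *seed* of a division consists of its single blocks and $t$ blocks from each group. There are polynomially many possible seeds with $O(1)$ parts. By Lemma 11(c), the atoms of the seed's bundles that avoid the whole seed are pairwise equal or disjoint. They are rigid, and they include all remaining blocks of the division.

### 6.3 Copies and repetition

Let $F(P)$ record $F_0(P)$ and whether $P$ is rigid. A bijection $D\to D'$ is a *copy map* if it identifies the sets of restrictions of $F$, and also identifies the two restrictions with empty outside part. We then call $D'$ a *copy* of $D$.

A copy map restricts to a copy map on every subset. It preserves subfunctions, rigidity, twins and values of $\kappa$ up to $2K$. It therefore carries divisions and hierarchies to divisions and hierarchies.

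**Lemma 17.** In polytime, one can decide whether two rigid sets are copies and, if so, find a copy map.

Appendix B gives the algorithm.

For the analysis, fix a vtree $T$ with $g$ kinds as in Theorem 4. Its nodes have $\kappa\le k$, and each root-to-leaf path has at most $g$ nodes. By Lemma 8(a), we may refine the kinds by the restrictions of any fixed definable predicates and still have $O(g)$ kinds. In particular, we may assume that the leaf bijection within a kind is a copy map.

**Lemma 18.** Up to copies, a bundle has $O(g)$ members.

*Proof.* Singletons give $O(g)$ possibilities. Assign any other member to the lowest node $N$ of $T$ containing it. The left child $N_1$ splits that member.

The nodes containing more than half of the members form a chain. By Lemma 11(a), they account for $O(g)$ members. Any other $N$ is remote. The family of atoms inside it is determined by a restriction of the predicate defining $q$, so each kind has $O(1)$ such families. If $S$ is the union of one family, then $N_1$ splits at most $e(S\cap N_1)\le\kappa(S)+k\le2k$ of its atoms. ∎

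A subset $J$ of a well-linked set $U$ is *negligible* if $J=\emptyset$ or $\kappa(J)<\kappa(U)$. The next lemma says that a few regions contain all the patterns of a given size, apart from negligible subsets.

**Lemma 19.** For every $\ell\ge1$ there are $O(g)$ sets, called *windows*, with the following properties.

(a) Each window is a union of $O(1)$ sets with $\kappa\le K$ and size $O(\ell)$.

(b) If a well-linked $U$ lies in a rigid set of size at most $\ell$, then for some negligible $J$, the set $U\setminus J$ has a copy inside a window.

The proof is in Appendix A.

## 7 The Vtree Search

We now prove Theorem 4. The algorithm marks a few variables at each scale and builds hierarchies from copies near the marks. It does not know $T$ or $g$.

### 7.1 Choosing the marks

Fix a scale $\ell=2^j$, with $1\le j\le\lceil\log_2n\rceil$. A node of $\Pi_0$ is *large* if its size exceeds $\ell/2$. For $\Gamma\subseteq X$, a node is *available* if it is not large and its parent is large and meets $\Gamma$. Let $\operatorname{Av}(\Gamma)$ be the union of the available nodes.

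Let $E$ have $\kappa(E)\le K$ and size $O(\ell)$. The minimal large nodes meeting $E$ are disjoint. Only $O(1)$ lie inside $E$, and by Lemma 16(a) only $O(1)$ are split by it. Marking one variable in each gives $E\subseteq\operatorname{Av}(\Gamma)$. Hence, for a constant $\gamma$, every window lies in some $\operatorname{Av}(\Gamma)$ with $|\Gamma|\le\gamma$.

Say that $\Gamma$ *serves* a well-linked set $U$ if, for some negligible $J$, the set $U\setminus J$ has a division with at most $\beta(2K)$ parts whose blocks all have copies in $\operatorname{Av}(\Gamma)$.

This is decidable in polytime. Try every seed inside $U$ whose blocks have such copies. Extend its groups by all their atoms in $U$ that avoid the seed, are twins of their members, and have such copies. Each atom is added only once. Lemma 11(d) shows that the result is a division. For the seed of a valid division, the extension includes all of that division's blocks. Any additional atoms lie in $J$, and removing them keeps $J$ negligible by Lemma 10(d).

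Take all nodes $P$ of $\Pi_0$ with $\ell/2<|P|\le\ell$. Partition each into at most $2^K$ well-linked sets, called *requests*. By Lemmas 14 and 19, some $O(g)$ sets $\Gamma$ of size at most $\gamma$ serve all requests. Greedy set cover finds $O(g\log n)$ such sets.

For each request, record its division. Partition its remaining set $J$ into well-linked requests, and repeat. The values of $\kappa$ strictly decrease, so this ends within $3k+1$ rounds. Let $\Gamma_j$ be the union of all chosen marks. We obtain:

> (∗∗) $|\Gamma_j|=O(g\log n)$. Every node of $\Pi_0$ at this scale has a division with $O(1)$ parts whose blocks have copies in $\operatorname{Av}(\Gamma_j)$.

The number of parts depends only on $k$ and $\beta$. We choose $b$ to be at least this number.

Call $X$, and every node that is available at some scale, *needed*. Each mark has $O(\log n)$ ancestors. Each ancestor has $O(g)$ children up to copies, by Lemma 18. Thus there are $O(g^2\log^3n)$ needed nodes up to copies.

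### 7.2 Building the hierarchies

We construct hierarchies for the needed nodes in increasing order of scale. We do this once per copy class and transport the result by copy maps. Singletons need no construction. The height will grow by $O(\log n)$ per scale, so it remains $O(\log^2n)$.

Consider a needed node $P$ at scale $\ell=2^j$, with its division from (∗∗). It has $O(g)$ blocks up to copies. For each of them, take a copy $Q\subseteq\operatorname{Av}(\Gamma_j)$.

All available nodes have smaller scale. Replace their subtrees in $\Pi_0$ by the hierarchies already built. In the resulting hierarchy, call a node *busy* if $Q$ splits it, or if it is large and meets $Q$. The large nodes inside $Q$ form a chain, since $|Q|\le\ell$. Together with Lemma 16(a), this gives $O(\log^2n)$ busy nodes.

The set $Q$ is partitioned by the non-busy children of busy nodes that lie inside it. These children belong to hierarchies already built. They give a division of $Q$ as follows.

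- A single block remains a single block.
- If at least $t$ of them come from one group, they form a group.
- If fewer than $t$ come from one group, replace each by the parts of its own division. A singleton becomes a single block.

This division has $O(\log^2n)$ parts. Lemma 15 gives a hierarchy for $Q$ with $O(\log^2n)$ new nodes. Transport these hierarchies to the blocks of $P$ and put $P$ on top. If $P$ is its only block, the last step is unnecessary.

We end with a hierarchy for $X$ that has $O(g^3\log^5n)$ nodes up to copies.

### 7.3 Producing the vtree

Fix one representative of each copy class, together with its division, and fix a copy map from it to every node in the class. Build vtrees for the representatives in increasing order of size, transporting them to their copies.

Consider a group in a representative's division. Choose matched numberings of the $F_0$-classes of its blocks. Pulling a numbering back along the fixed copy map gives one of $O(1)$ numberings at the block's representative. By Lemma 18, the blocks fall into $O(g)$ families that agree on both the representative and this numbering.

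Exchanging two blocks of one family along their copy maps preserves $f$. So all complete binary trees over $2^i$ blocks of that family have the same kind. Use the binary expansion of each family's size, and join the resulting trees and the single blocks arbitrarily. This adds $O(g\log n)$ kinds per representative.

Every added vtree node is a union of blocks of one division, so it has $\kappa\le bK$. By Theorem 6, it has $r=O(1)$. The vtree for $X$ has $O(g^4\log^6n)$ kinds. All steps take polytime, and Lemma 3(b) completes the proof of Theorem 4. ∎

## 8 Conclusion

At every fixed width, the exponential compression offered by variable shifts can be found in polytime, with a polynomial loss in size. The output is an ordinary VS-SDD, so the operations of [18] apply to it.

The constants grow very quickly with $k$, and we have not implemented the algorithm. Its running time is polynomial in the input SDD, hence in the number of variables. We leave open whether the exponent of $s$ can be made independent of $k$, and whether one can also compete with VS-SDDs of unbounded width.

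## A Appendix: Detailed Proofs

### Proof of Theorem 6

Write $\partial_0$ for the identity. Let $M$ be the matrix $(\partial_x\partial_yf)$ with $x\in A\cup\{0\}$ and $y\in\bar A\cup\{0\}$. The Schur complement of its entry $f$ is $H[A,\bar A]/f$, so $M$ has rank $\kappa(A)+1$. An expression $f=\sum_au_av_a$ factors $M$ through dimension $r(A)$. This proves the first inequality.

*Claim.* Let $u$ be a nonzero vector of multilinear polynomials over a field $\mathbb F$. If $u$ and its first derivatives span dimension $c+1$ over the rational functions, then the entries of $u$ span dimension at most $2^c$ over $\mathbb F$.

Choose a set $C$ of $c$ variables such that $u$ and the $\partial_zu$ with $z\in C$ form a basis. For $y\notin C$, write
$$\partial_yu=\mu_yu+\sum_{z\in C}\mu_{yz}\partial_zu .$$
After extending the field and translating the variables, all coefficients are power series at the origin. Multilinearity is preserved. Every linear combination $p$ of the entries satisfies the same equations.

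Suppose $p\ne0$ vanishes when all variables outside $C$ are zero. Let $d\ge1$ be its lowest degree in those variables, and take $y\notin C$ from a monomial attaining $d$. Then $\partial_yp$ has a term of degree $d-1$ in those variables, while the right side has none. This is a contradiction. So restriction to $C$ is injective on the span, which proves the claim.

Apply the claim to $(\partial_xf)_{x\in A\cup\{0\}}$, as polynomials in $\bar A$ over the field $\mathbb F_2(A)$. These polynomials span dimension at most $2^{\kappa(A)}$ over that field. Now let $u$ list the coefficients of $f$ as a polynomial in $\bar A$. We have shown that $u$ and its first derivatives span dimension at most $2^{\kappa(A)}$. A second application gives $r(A)\le2^{2^{\kappa(A)}-1}$. ∎

### Proof of Lemma 8

(a) The statement is immediate for $f(P)=1$ and $P=\emptyset$, and it is preserved by connectives. A restriction of $\exists P\,\Phi$ is a disjunction of projected restrictions of $\Phi$, so quantifiers also preserve it. Only $\kappa(P)\le c$ needs attention.

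For $1\le i,j\le c+1$, use fresh indeterminates to define
$$\xi_i=\sum_{x\in P}\xi_{ix}\partial_x,\qquad\eta_j=\sum_{y\notin P}\eta_{jy}\partial_y,$$
and let $\xi_0,\eta_0$ be the identity. Taking a Schur complement shows that
$$\kappa(P)\le c\iff\det(\xi_i\eta_jf)_{0\le i,j\le c+1}=0 .$$
Write $f=\sum_au_av_a$, where the $u_a$ form a basis of the span of the subfunctions on $D$. There are $O(1)$ terms by Theorem 6.

By the product rule, the determinant equals $\sum_\mu\alpha_\mu\beta_\mu$. Here the $\alpha_\mu$ are all products of $c+2$ polynomials $\xi_i\eta_ju_a$. They depend only on $P\cap D$ and the $u_a$. The $\beta_\mu$ depend only on $P\setminus D$ and the $v_a$, and they use disjoint indeterminates.

The sum vanishes exactly when every coefficient vector of $(\beta_\mu)_\mu$ is a linear relation among the $\alpha_\mu$. Thus the restriction is determined by a subspace of an $\mathbb F_2$-space of constant dimension. There are $O(1)$ such subspaces.

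(b) We build a deterministic bottom-up automaton on the input vtree, with $O(1)$ states and a separate transition table at each node.

For $\kappa(P)\le c$, let the $u_a$ at a node be $1$ and the visible SDD nodes. The state is the space of linear relations among the $\alpha_\mu$. The parent's $u_a$ are explicit bilinear combinations of those of its children. By the product rule, the same holds for the $\alpha_\mu$. The children use disjoint indeterminates, so their relation spaces determine that of the parent. At the root, this space decides whether the determinant vanishes.

The other atomic predicates have immediate automata. Products and the subset construction handle connectives and quantifiers. To list solutions, fix the leaves one at a time and test for an accepting extension. ∎

### Proof of Lemma 9

Let $q'$ bound the number of restrictions of $\Phi$ to any union of members. Choose a prime $p$ larger than $q'$ and the number of values of $\Phi$. Encode these values by distinct nonzero elements of $\mathbb F_p$, and regard $\Phi$ as a multilinear polynomial.

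Choose a union $A$ of members across which $\Phi$ has maximum rank $\rho\le q'$. Write $\Phi=\sum_{a\le\rho}u_av_a$ and $u=(u_a)_a$.

Start with the vector $u$. Repeatedly add a first derivative of a chosen vector if it lies outside their span over the rational functions. The final span is closed under differentiation, so it contains all derivatives of $u$. These have rank $\rho$, since at the origin they are the coefficient vectors. We obtain independent vectors $\partial_Su$, for $S\in\mathcal S$, where $\emptyset\in\mathcal S$, $|\mathcal S|=\rho$, and fewer than $\rho$ variables occur in $\mathcal S$. Choose $\mathcal T$ likewise for $v$.

The matrix $W=(\partial_S\partial_T\Phi)_{S\in\mathcal S,T\in\mathcal T}$ has a nonzero determinant, of degree at most $\rho<p$ in each variable. So $W(z)$ is invertible at some $z\in\mathbb F_p^X$. Put $V=W\,W(z)^{-1}$. Let $V_D$ be $V$ with the variables outside $D$ set to $z$.

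Discard the at most $2\rho$ members containing variables of $\mathcal S$ or $\mathcal T$. Let $L$ be the union of the discarded members in $A$. If $D$ is the union of $L$ and any remaining members, then $\Phi$ has rank at most $\rho$ across $D$. So $V$ is a product of two square matrices, one on $D$ and one on $\bar D$. Since $V(z)$ is the identity, $V=V_DV_{\bar D}$.

Consequently, for every order of the remaining members,
$$V=V_LV_{Z_1}\cdots V_{Z_m}V_R,$$
where $R$ is the rest of $X$. Setting the other variables to $z$ shows that the $V_{Z_i}$ commute.

The function $\Phi$ is an entry of $V\,W(z)$. Two members are therefore $\Phi$-twins if their matrices take the same set of values on Boolean inputs, and agree on the empty and the full input. There are $O(1)$ possibilities for these data. ∎

### Proof of Lemma 19

A node $N$ of $T$ *holds* a well-linked set $U$ if $U\setminus N$ lies in a negligible subset of $U$. The root holds every $U$. Say that $U$ is *centered* at $N$ if $N$ holds it and no child of $N$ does.

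A *candidate* at $N$ is a well-linked $U$ that is centered at $N$ and lies in a rigid set $P$ with $|P\cap N|\le\ell$. We will cover all the sets $U\cap N$, for candidates $U$ at $N$, by one window.

This suffices. Apart from the size bound, the condition on the pair $(U\cap N,P\cap N)$ is definable with $N$ and its left child as parameters. Refine the kinds by this condition. The leaf bijections within a kind then preserve the family of sets $U\cap N$. Taking the window of one node per kind proves the lemma.

A leaf is its own window. Let $N$ have children $N_1,N_2$.

*Step 1: a partition of $N$ that every such $P$ meets in $O(1)$ sets.* Among the divisions of $N$ whose blocks have size at most $\ell$, choose one with the fewest parts. Let $P$ be rigid with $|P\cap N|\le\ell$.

The set $P$ splits $O(1)$ single blocks. Otherwise (∗) and Lemma 12 would contradict the rigidity of one of them. It splits $O(1)$ blocks of groups, by Lemma 11(a).

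It also mixes $O(1)$ groups. Otherwise many blocks from different groups would be absorbed by one side, and all their unions would have $\kappa\le2K$. Two would be twins by Lemma 9. Lemma 11(d) would merge their groups, contradicting minimality.

So $P$ splits $O(1)$ parts. The union of the parts inside $P$ therefore has $\kappa=O(1)$ and size at most $\ell$. By Lemma 14 and minimality, it consists of $O(1)$ parts.

Define the *units* to be the single blocks, the groups of size at most $(t+5K+1)\ell$, and the individual blocks of larger groups. In a larger group, at least $t$ blocks are disjoint from $P$. By rigidity, $P$ contains none of its blocks properly. Hence $P$ meets $O(1)$ units. Each unit has $\kappa\le K$ and size $O(\ell)$.

*Step 2: the candidates together meet $O(1)$ units.* Suppose not. Choose many distinct units $E_i$, and candidates $U_i\subseteq P_i$ with $U_i$ meeting $E_i$.

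The sunflower lemma [12] states that a sufficiently large family of bounded-size sets contains many sets with the same pairwise intersection, called the kernel. Apply it to the sets of units met by the $P_i$. Each such set occurs for $O(1)$ indices, since it contains $E_i$. Discard the indices for which $E_i$ is in the kernel.

Let $M$ be $N$ without the kernel units. Then $\kappa(M)=O(1)$, the sets $P_i\cap M$ are disjoint, and each $Y_i=U_i\cap M$ is nonempty.

By Lemma 8(a), many of the sets $U_i\setminus M$ give the same restriction to $M$ of the predicate "well-linked and centered at $N$". We may also assume that they are all empty or all nonempty. Let $C$ be one of them. Then every $U_i'=C\cup Y_i$ is well-linked and centered at $N$. One of the following cases holds for many indices.

*Case 1: $C$ is not negligible in $U_i'$.* Then $C\ne\emptyset$ and $C$ absorbs $Y_i$. One fixed $U_{i_0}'$ absorbs all the other sets $Y_i$ in this case. It has $\kappa\le3k$, and each $Y_i$ is a proper subset of $P_i$.

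*Case 2: $C$ is negligible in $U_i'$.* Neither child holds $U_i'$, so both $Y_i^1=Y_i\cap N_1$ and $Y_i^2=Y_i\cap N_2$ are nonempty. By well-linkedness,
$$\kappa(C\cup Y_i^1)\ge\kappa(U_i')\quad\text{or}\quad\kappa(Y_i^2)\ge\kappa(U_i').$$
Rule 2 gives $\kappa(C\cup Y_i^2)\ge\kappa(Y_i^2)$ for all but one index. For the others, $N_1\cup C$ absorbs $Y_i^2$, or $N_2\cup C$ absorbs $Y_i^1$. Both absorbing sets have $\kappa\le k+3k=K$.

In either case, one set with $\kappa\le K$ absorbs many nonempty sets $A_i\subseteq P_i\cap M$ with $A_i\ne P_i$. Lemma 12 gives a bundle with members in $t+1$ of them. One member is a proper subset of some $P_i$, and it hangs on the other $t$, which avoid $P_i$. This contradicts rigidity.

The union of the units met by candidates is the required window. ∎

### Proof of Corollary 5

Evaluate $H$ at a uniformly random point over $\mathbb F_{2^{6n}}$. This takes polytime: evaluating the SDD with sums and products computes the multilinear polynomial of $f$, and derivatives are differences of evaluations.

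There are at most $4^n$ relevant minors, each of degree at most $2n^2$. By the Schwartz–Zippel bound, with probability at least $1/2$ all nonzero minors stay nonzero. The evaluated matrix then has cut-rank exactly $\kappa$.

Oum and Seymour [19] give the following algorithm for fixed $k$. Its input is an oracle for an integer-valued symmetric submodular function that is zero on $\emptyset$ and at most one on singletons. If the function has a branch-decomposition of width at most $k$, it finds one of width at most $3k+1$ in polytime.

Lemma 3(a) and Theorem 6 show that this applies to $\kappa$. Rooting the result gives a vtree whose nodes have $r=O(1)$. The construction in Lemma 3(b) gives an SDD of some constant width $k'\ge k$. We abort if any of these bounds is exceeded.

Now run Theorem 4 with $k'$. The vtree of the assumed VS-SDD is among those defining $g$, so $g=O(s^{2k})$ and $\log n=O(s)$. ∎

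## B Appendix: The Copy Test

We prove Lemma 17. Classes and twins in this appendix refer to $F$. For a set with $\kappa=O(1)$, Lemma 8 lets us compute class representatives and the restrictions as functions of the classes.

A *term* describes a vtree with a numbering of the classes at every node. At a leaf $x$, it records the numbers of $\emptyset$ and $\{x\}$. At an internal node, it records the table that combines the children's classes, followed by their terms. We order terms lexicographically. Equal terms give a bijection of leaves that preserves class numbers.

For each rigid $Q$ and numbering $\nu$, we compute a term $c(Q,\nu)$ that is invariant under copy maps. Singletons are immediate. We process larger sets in increasing order of size.

List all partitions of $Q$ that are the blocks of a division with at most $b$ parts and at least two blocks. One exists by Lemma 15. There are polynomially many, and we can list them, because a seed determines the remaining blocks. By Lemma 9, each partition has $O(1)$ families of twins.

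Try every order of these families. In each family, also try every first block $Z_0$ and every numbering $\nu_0$ of it. Give each other block $Z$ the key
$$\min\{c(Z,\nu'):\nu'\text{ is matched with }\nu_0\},$$
and sort the rest of the family by key.

This orders all blocks. Join them by a left-linear tree, using a term $c(Z,\cdot)$ for each block. Every prefix has $\kappa\le bK$, and hence $O(1)$ numberings. Dynamic programming along the prefixes finds the least term with root numbering $\nu$, over all numberings of blocks and prefixes. Let $c(Q,\nu)$ be the least term over all the choices tried.

Ties between keys do not affect the result. Two blocks with equal keys have matched numberings and a bijection that preserves them. Exchanging the blocks along this bijection preserves $F$. By induction, it also respects their computed terms. All other steps depend only on data preserved by copy maps, so $c$ is invariant.

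Finally, compare $Q$ and $Q'$ over all pairs of numberings. They are copies exactly when some pair gives equal terms, equal sets of numbered restrictions, and equal restrictions with empty outside part. In that case the bijection of leaves is a copy map. There are polynomially many rigid sets, and each term has size $O(n)$, so the algorithm runs in polytime. ∎
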